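# How Many Points Does Malicious Noise Miscluster?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many uncorrupted points a clustering algorithm must get wrong when a sample from a mixture in $\mathbb R^n$ contains malicious noise. Suppose that the components are logconcave with variance at most 1 in every direction, that their means are $\alpha\ll n^{1/4}$ apart, and that a small constant fraction of the $m$ sample points is replaced arbitrarily. The answer is not monotone in $m$. It grows like $\sqrt{nm}/\alpha^2$, peaks at $n/\alpha^{8/3}$, falls like $n^2/(m\alpha^4)$, and then stays at $n/\alpha^4$ until the tails of the components take over. A polynomial algorithm attains these bounds. No algorithm improves on them by more than a constant factor, even for two spherical Gaussians. In particular, the points of a noisy sample can be exponentially harder to classify than new points from the same mixture.

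## 1 Introduction

Someone who clusters a data set usually wants labels for the points in that data set. If some of the points are junk, their labels do not matter, but the labels of the others do. Brubaker [3] made this the goal of clustering under malicious noise. If $S_i^*$ is the set of uncorrupted points from component $i$ and $N$ is the set of noise points, he asks for disjoint sets $C_i$ with

$$S_i^*\subseteq C_i\subseteq S_i^*\cup N. \tag{1}$$

His main theorem solves a neighboring problem. For logconcave mixtures with polylogarithmic separation, it learns a partition of $\mathbb R^n$ that classifies a *new* point correctly with high probability. A footnote passes from this to (1) by classifying each block of the sample with a partition learned from the rest.

That reduction needs the noise to be independent of the block being classified. Noise about which nothing is assumed need not be independent of anything. Moving an estimated mean by a small distance $\epsilon$ hardly affects a new point. If the move is aimed at a particular sample point, however, its inner product with that point changes by $\epsilon\sqrt n$.

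We ask how many sample points can be spoiled in this way. Moving the mean spoils about $n/\alpha^4$ points, whatever the sample size, and one might expect this to be the whole answer. It is not. When there are fewer samples than dimensions, the noise can make many explanations of the data plausible at once, and the damage is larger by a factor of up to $\alpha^{4/3}$.

### 1.1 Results

Let $\mathcal F$ be a mixture of $k$ logconcave distributions in $\mathbb R^n$ with mixing weights at least $w$, covariance matrices at most $I$, and means satisfying $\|\mu_i-\mu_j\|\ge\alpha$ for $i\ne j$.

An *$\epsilon$-noisy sample* is obtained by drawing $m$ points from $\mathcal F$ and marking each independently with probability $\epsilon$. An adversary who sees $\mathcal F$, the points, their components and the marks may then replace any of the marked points by arbitrary points. The points that it does not replace are *clean*. An algorithm labels all $m$ points. Its number of *mistakes* is the number of wrongly labeled clean points, under the best permutation of the labels. Thus (1) asks for no mistakes.

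Define

$$
\Psi=\begin{cases}
\sqrt{nm}/\alpha^2 & \text{if } n/\alpha^4\le m\le n/\alpha^{4/3},\\
n^2/(m\alpha^4) & \text{if } n/\alpha^{4/3}\le m\le n,\\
n/\alpha^4 & \text{if } m\ge n.
\end{cases}
$$

**Theorem 1.** *For every $k$ and $w$ there are $C,c>0$ and a polynomial algorithm with the following property. Let $\epsilon\le c$, $C\le\alpha\le n^{1/4}$ and $n/\alpha^4\le m\le e^{\sqrt n}$. Given $\alpha$ and an $\epsilon$-noisy sample of size $m$, with probability $0.99$ the algorithm makes at most*

$$C\Psi+Cme^{-c\alpha}$$

*mistakes. If $m>n/\alpha^{4/3}$, then on the same event it also finds a partition of $\mathbb R^n$ that misclassifies a new point with probability at most $Ce^{-c\alpha}$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\le1/10$, $2\le\alpha\le c\sqrt\epsilon\,n^{1/4}$ and $m\ge n/\alpha^4$. For every algorithm, efficient or not, there are a mixture $\frac12N(\mu,I)+\frac12N(-\mu,I)$ with $2\|\mu\|=\alpha$ and an adversary that force at least $c\epsilon^2\Psi$ mistakes with probability at least $1/5$.*

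The second term in Theorem 1 accounts for the tails of the components, and it is $O(\Psi)$ when $m\le ne^{c\alpha/2}$. In this range, for two components and a fixed small noise rate, the optimal number of mistakes is therefore $\Theta(\Psi)$. We note three consequences.

- Goal (1) cannot be met at polylogarithmic separation and inverse polylogarithmic noise rate, however large the sample, if the noise may depend on the clean points. This does not affect the theorem of [3] about new points.
- At $m=n$, a new point can be classified with error $e^{-\Omega(\alpha)}$, while an $\Omega(\alpha^{-4})$ fraction of the clean sample must be misclustered.
- For small $\eta\ge e^{-c\alpha/2}$, the sample size needed to miscluster at most an $\eta$ fraction is of order
$$\min\Big\{\frac{n}{\eta^2\alpha^4},\ \frac{n}{\sqrt\eta\,\alpha^2}\Big\}+\frac{n}{\eta\alpha^4}.$$
For Gaussians without noise, $O(n\log(1/\eta)/\alpha^4)$ samples suffice [10, 18].

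We do not determine the optimal dependence on $\epsilon$, $k$ or $w$. Also, our separation is measured against the largest component variance, whereas [3] measures it pair by pair.

### 1.2 Previous Work

Without noise, the misclustered fraction for a fixed number of Gaussians is $\exp(-\Omega(\min\{\alpha^2,m\alpha^4/n\}))$. This was shown by Giraud and Verzelen [10], and sharply for two components by Ndaoud [18]. Like the latter, we work with a Gram matrix whose diagonal has been removed.

Efficient robust mean estimation [7, 15, 20] led to many robust clustering algorithms after [3]. Diakonikolas, Kane, Kongsgaard, Li and Tian [8] achieve (1) for well-separated sub-Gaussian mixtures when the noise is drawn independently from a fixed distribution. Diakonikolas, Kane, Lee and Pittas [9] recover all but a small constant fraction of each cluster under bounded covariance and optimal separation. Both use at least $n$ samples. Jana, Yang and Kulkarni [12] obtain exponentially small mislabeling rates with adversarial outliers, but require separation of order $\sqrt n$. We know of no earlier matching bounds on the number of misclustered clean points below separation $n^{1/4}$.

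Canonne, Hopkins, Li, Liu and Narayanan [4] showed that noise which depends on the sample makes mean *testing* harder than independent noise does. Attacks aimed at one test point are studied in supervised learning as targeted poisoning [11].

Several of our ingredients are borrowed. Searching for a large submatrix of small norm is a standard defense against corrupted vertices in random graphs [1, 16]. Maximizing a concave function over a relaxation, so that it covers every plausible solution, comes from list-decodable regression [13, 19]. The function we use is that of proportional fairness [14]. For $m>n/\alpha^{4/3}$, the last step of our algorithm is a routine use of robust mean estimation. The $n/\alpha^4$ lower bound adapts the classical two-point argument for contaminated data (see [6]). The main new parts are the $\sqrt{nm}/\alpha^2$ upper bound and the construction of Section 5.2.

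## 2 Algorithm

Informally, an *explanation* of the data declares some points to be noise and labels the others so that they look like a clean sample. Reporting a single explanation is not enough. It may discard $\epsilon m$ points that are in fact clean, and this can be far more than $\Psi$. We therefore average over explanations, taking care that no large set of possibly clean points is neglected. Semidefinite relaxations stand in for the set of explanations.

### 2.1 Fair Weights

Let $\mathcal K\subseteq[0,1]^p$ be nonempty, compact and convex, and let $u\in\mathcal K$ maximize $\sum_a\log(u_a+1/p)$. The *fair weights* of $\mathcal K$ are $f_a=u_a+1/p$. We use two such sets. Below, $\circ$ denotes the entrywise product.

For a symmetric $p\times p$ matrix $M$, let $\mathcal K_1(M,\lambda)$ consist of those $u$ for which some entrywise nonnegative $Z$ satisfies

$$Z\succeq uu^T,\qquad \operatorname{diag}Z=u,\qquad Z\circ M\preceq\lambda\operatorname{Diag}(u).$$

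For a $p\times q$ matrix $M$, let $\mathcal K_2(M,\lambda)$ consist of those $u\in[0,1]^p$ for which there are matrices $D,R,X,Z$ with

- (a) $0\le D_{at}\le u_a$ and $\sum_tD_{at}\ge0.9\,q\,u_a$;
- (b) $\begin{pmatrix}X&D\\D^T&Z\end{pmatrix}\succeq0$, $\operatorname{diag}X=u$ and $\operatorname{tr}Z\le q$;
- (c) $D\circ M\ge R$ entrywise, and $RR^T\preceq\lambda^2\operatorname{Diag}(u)$.

The second set relaxes the choice of some rows and most columns on which $M$ is nonnegative, up to an error of norm $\lambda$.

The procedure $\mathrm{Sign}(M,\lambda)$ computes the fair weights $f^+$ of $\mathcal K_2(M,\lambda)$ and $f^-$ of $\mathcal K_2(-M,\lambda)$. It gives row $a$ the sign $+$ if $f_a^+>f_a^-$, and the sign $-$ otherwise.

All of these are convex programs of polynomial size. We treat them as solved exactly, since knowing each weight within a factor of 2 would change only the constants.

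### 2.2 Clustering the Sample

Put $\gamma=w/1000$ and $\lambda=C_0\sqrt{m(n+m)}$, where $C_0$ is a large absolute constant. Split the indices into a first half $A$ and a second half $B$. The algorithm first finds rough clusters, called cores, and then uses them to label every point.

---

**Algorithm 1** Find Cores

1. Partition the pairs of indices into at most $m$ matchings, and orient each pair.
2. For each matching:
   - (a) Put $d_e=x_a-x_b$ for each pair $e=(a,b)$. Let $M_{ee'}=\langle d_e,d_{e'}\rangle$ for $e\ne e'$, and $M_{ee}=0$.
   - (b) Compute the fair weights $f$ of $\mathcal K_1(M,4\lambda)$. *Join* the ends of $e$ if $f_e\ge\gamma^2$.
3. Let $\mathcal N(a)$ consist of $a$ and the indices joined to it. Put $d(a,b)=|\mathcal N(a)\triangle\mathcal N(b)|$.
4. For $i=1,\dots,k$, choose a $d$-ball of radius $4\gamma m$ containing the most unassigned indices. Assign to the core $T_i$ all unassigned indices within $8\gamma m$ of its center.

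---

**Algorithm 2** Cluster Noisy Sample

1. Find cores $T_1,\dots,T_k$.
2. If $m>n/\alpha^{4/3}$, estimate the mean of each core robustly (Theorem 4), label every point by the nearest estimate, and stop.
3. Otherwise put $q=\lceil wm/4\rceil$. For each pair $i<j$:
   - (a) For $t\in\mathbb Z_q$, choose distinct indices $a_t\in T_i\cap A$, $a_t'\in T_j\cap A$, $b_t\in T_i\cap B$ and $b_t'\in T_j\cap B$.
   - (b) For each shift $s\in\mathbb Z_q$, run $\mathrm{Sign}(M,5\lambda/\sqrt w)$ on the matrix
   $$M_{ht}=\big\langle x_h-\tfrac12(x_{a_{h+s}}+x_{a'_{h+s}}),\ x_{b_t}-x_{b'_t}\big\rangle,\qquad h\in A,\ t\in\mathbb Z_q.$$
   - (c) Say that $h$ *prefers* $i$ to $j$ if most shifts give it the sign $+$, and $j$ to $i$ otherwise.
4. Give $h\in A$ the label that it prefers to all others, if there is one. Repeat steps 3 and 4 with $A$ and $B$ exchanged.

---

Any label that these steps leave undefined is chosen arbitrarily.

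## 3 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm. In Sections 3 and 4, the constants $C,c$ may depend on $k$ and $w$.

### 3.1 Known Results

A logconcave vector $g$ with $E\|g\|^2\le R^2$ satisfies $\Pr(\|g\|>tR)\le e^{1-t}$ [17]. We also use the following two results.

**Theorem 3** ([2, Theorem 3.6]). *Let the rows of the $m\times n$ matrix $G$ be independent, centered and logconcave with covariance at most $I$, where $m\le e^{\sqrt n}$. Write $G_I$ for the rows in a set $I$. Then*

$$E\max_{I\ne\emptyset}\frac{\|G_I\|}{\sqrt n+\sqrt{|I|}\log(2m/|I|)}$$

*is bounded by an absolute constant.*

In [2] this is an exponential tail bound for isotropic rows. To obtain the form above, add independent Gaussians that make the rows isotropic, integrate the tail, and apply Jensen's inequality.

**Theorem 4** ([20]; see also [5, 7]). *There is a polynomial algorithm that takes $\sigma$ and a finite set $T\subset\mathbb R^n$ and has the following guarantee. If $S\subseteq T$, $|S|\ge0.99|T|$ and $\frac1{|S|}\sum_{x\in S}(x-\mu)(x-\mu)^T\preceq\sigma^2I$, then its output is within $O(\sigma)$ of $\mu$.*

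### 3.2 Properties of the Sample

Let $g_a$ be the $a$th point before corruption, minus the mean of its component, and let $G$ have rows $g_a$. Let $\Pi$ project onto the span of the differences $\mu_i-\mu_j$, and put $g_a^\perp=g_a-\Pi g_a$. Let $H$ and $H^\perp$ be the Gram matrices of the $g_a$ and of the $g_a^\perp$, with their diagonals set to zero.

A point is *regular* if it is clean and $\|\Pi g_a\|\le\alpha/20$. Let $S_i$ be the set of regular points of component $i$.

**Definition 1.** The sample is *good* if the following conditions hold.

1. At most $\gamma^2m$ points are not regular, and $|S_i\cap A|,|S_i\cap B|\ge wm/3$ for every $i$.
2. At most $Cme^{-c\alpha}$ clean points are not regular.
3. $\|G_I\|\le C_0\big(\sqrt n+\sqrt{|I|}\log(2m/|I|)\big)$ for every nonempty $I$.
4. $\|H\|,\|H^\perp\|\le\lambda$.

**Lemma 5.** *If $\epsilon\le c$, $\alpha\ge C$ and $C\le m\le e^{\sqrt n}$, then the sample is good with probability $0.99$.*

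*Proof.* We have $\Pr(\|\Pi g_a\|>\alpha/20)\le e^{1-\alpha/(20\sqrt k)}$. Items 1 and 2 follow from the inequalities of Markov and Chebyshev. Item 3 follows from Theorem 3, applied conditionally on the components of the points.

For item 4, let $I$ be a uniformly random set of indices. Then $H$ is four times the average of its restriction to $I\times I^c$, so $E\|H\|\le4E\|G_IG_{I^c}^T\|$. Let $P$ project onto the row space of $G_{I^c}$, so that

$$\|G_IG_{I^c}^T\|\le\|G_IP\|\,\|G_{I^c}\|.$$

Given $G_{I^c}$, the rows of $G_IP$ are independent logconcave vectors in a space of dimension at most $m$. Theorem 3 in dimension $m$ bounds the conditional expectation of $\|G_IP\|$ by $O(\sqrt m)$. Theorem 3 in dimension $n$ gives $E\|G_{I^c}\|=O(\sqrt{n+m})$. The same argument applies to $H^\perp$, and Markov's inequality finishes the proof. □

### 3.3 A Fairness Lemma

**Lemma 6.** *Let $f$ be the fair weights of $\mathcal K\subseteq[0,1]^p$. If $\mathcal K$ contains the indicator vector of a set $W$, then $\sum_{a\in W}1/f_a\le p$.*

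*Proof.* At the maximizer $u$, the derivative toward $1_W$ is nonpositive. Hence $\sum_{a\in W}1/f_a\le\sum_au_a/f_a\le p$. □

## 4 Analysis

We always have $\Psi\ge n/\alpha^4\ge1$, so Theorem 1 is trivial when $m=O(n/\alpha^4)$. We may therefore assume that $m$, $\alpha$ and $m\alpha^4/n$ exceed any required constant. In particular,

$$\frac{\lambda}{m\alpha^2}=C_0\sqrt{\frac{n}{m\alpha^4}+\frac1{\alpha^4}} \tag{2}$$

is as small a constant as we wish. We also assume that the sample is good.

### 4.1 Finding Cores

**Lemma 7.** *After renumbering the cores, $|T_i\cap S_i\cap A|$ and $|T_i\cap S_i\cap B|$ are at least $wm/4$ for every $i$, and $\sum_i|T_i\setminus S_i|\le5\gamma m$.*

*Proof.* Fix a matching, and consider its pairs that have two regular ends. Its signed incidence matrix has norm $\sqrt2$, and removing the diagonal of a matrix at most doubles the norm. So the Gram matrix of the differences $g_a-g_b$, without its diagonal, has norm at most $4\lambda$. The same is true for the differences $g_a^\perp-g_b^\perp$.

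If both ends of $e=(a,b)$ come from one component, then $d_e=g_a-g_b$. The indicator $u$ of all such pairs therefore lies in $\mathcal K_1(M,4\lambda)$, with $Z=uu^T$. By Lemma 6, at most $\gamma^2m$ of these pairs are not joined.

Next fix $i\ne j$, and let $W$ be the set of pairs in $S_i\times S_j$. For $e\in W$, the vector $\Pi d_e$ is within $\alpha/10$ of $\mu_i-\mu_j$. Hence on $W\times W$ we have $M=L+N$, where $\|N\|\le4\lambda$, the diagonal of $L$ is zero, and the other entries of $L$ are at least $\alpha^2/2$. Take any feasible $(u,Z)$, write $Z_W$ for the restriction of $Z$ to $W\times W$, and put $t=\sum_{e\in W}u_e=\operatorname{tr}Z_W$. Then

$$4\lambda t\ \ge\ 1_W^T(Z\circ M)1_W\ =\ \langle Z_W,L\rangle+\langle Z_W,N\rangle\ \ge\ \frac{\alpha^2}2(t^2-t)-4\lambda t.$$

Thus $t\le1+16\lambda/\alpha^2$, and so $\sum_{e\in W}f_e\le2+16\lambda/\alpha^2$. At most $k^2(2+16\lambda/\alpha^2)/\gamma^2$ pairs from different components are joined. By (2), this is at most $\gamma^2m$.

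Over all matchings, at most $2\gamma^2m^2$ pairs of regular points are treated wrongly. Call a point *typical* if it is regular and lies in at most $\gamma m$ such pairs. At most $4\gamma m+\gamma^2m\le5\gamma m$ points are not typical. A typical $a\in S_i$ has $|\mathcal N(a)\triangle S_i|\le2\gamma m$. So typical points of one component are within $d$-distance $4\gamma m$ of each other. Typical points of different components are at least $wm-4\gamma m>12\gamma m$ apart.

Now consider step 4. As long as the typical points of some component are all unassigned, the chosen ball contains more than $5\gamma m$ unassigned points, one of which must be typical. The new core then receives all typical points of that point's component, and no other typical point. By induction this happens $k$ times, and the lemma follows. □

### 4.2 Recovering Signs

The next lemma is the source of the square root in $\Psi$. It assumes nothing about the number of corrupted rows or the size of the corrupted entries.

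**Lemma 8.** *Let $M$ be a $p\times q$ matrix, let $W_+,W_-$ be disjoint sets of rows, and let $Q$ be a set of at least $0.9q$ columns. Suppose that on $(W_+\cup W_-)\times Q$ we have $M=L+N$ with $\|N\|\le\lambda'$. Suppose also that the entries of $L$ are at least $\theta>0$ in the rows $W_+$ and at most $-\theta$ in the rows $W_-$. Then $\mathrm{Sign}(M,\lambda')$ errs on at most*

$$2\sqrt{p\Big(1+\frac{7\lambda'^2}{\theta^2q}\Big)}$$

*rows of $W_+\cup W_-$.*

*Proof.* The indicator of $W_+$ lies in $\mathcal K_2(M,\lambda')$. To see this, take the matrix in (b) to be the outer product of $(1_{W_+},1_Q)$ with itself. Take $R$ equal to $N$ on $W_+\times Q$ and zero elsewhere.

Now let $u$ be any point of $\mathcal K_2(M,\lambda')$. Put $t=\sum_{a\in W_-}u_a$, and let $\Sigma$ be the sum of the entries of $D\circ M$ over $W_-\times Q$. By (c),

$$\Sigma\ge1_{W_-}^TR\,1_Q\ge-\lambda'\sqrt{tq}.$$

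By (a), the entries of $D$ on this block sum to at least $0.8qt$. By (b), this block of $D$ is a product of two matrices with Frobenius norms at most $\sqrt t$ and $\sqrt q$, so its trace norm is at most $\sqrt{tq}$. Therefore

$$\Sigma\le-0.8\,\theta qt+\lambda'\sqrt{tq}.$$

The two bounds give $t\le t_0:=7\lambda'^2/(\theta^2q)$. The same statements hold for $-M$, with $W_+$ and $W_-$ exchanged.

We now have $\sum_{W_+}f_a^-\le1+t_0$, and Lemma 6 gives $\sum_{W_+}1/f_a^+\le p$. A wrong sign in $W_+$ means that $f_a^-\ge f_a^+$. By Cauchy–Schwarz, the number of such rows is at most

$$\sum_{a\in W_+}\sqrt{f_a^-/f_a^+}\le\sqrt{(1+t_0)p}.$$

The rows of $W_-$ are handled symmetrically. □

### 4.3 Proof of the Upper Bound

*Proof of Theorem 1.* By item 2 of Definition 1, it is enough to count mistakes on regular points. Fix components $i<j$ and put $\delta=\mu_i-\mu_j$.

**Case 1: $m\le n/\alpha^{4/3}$.** Here $\lambda=O(\sqrt{nm})$. By Lemma 7, at least $0.9q$ values of $t$ have $(b_t,b_t')\in S_i\times S_j$. Let $Q$ be the set of these values. Likewise, at least $0.9q$ values of $t$ have $(a_t,a_t')\in S_i\times S_j$. Call these values *sound*.

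Fix a shift $s$. Let $W_+$ and $W_-$ consist of those $h$ in $S_i\cap A$ and $S_j\cap A$, respectively, for which $h+s$ is sound. On $(W_+\cup W_-)\times Q$, write $M=L+N$, where $L$ is the contribution of the range of $\Pi$ to the inner products.

An entry of $L$ has the form $\langle\pm\delta/2+v,\ \delta+v'\rangle$ with $\|v\|,\|v'\|\le\alpha/10$. It has the correct sign and magnitude at least $\alpha^2/3$.

The rows of $M$ use only points of $A$, and its columns use only points of $B$. Hence $N=P_1H^\perp P_2^T$, where $P_1$ and $P_2$ hold the coefficients of the row and column vectors in step 3(b). Each pair $(a_t,a'_t)$ is used by at most $5/w$ rows, so $\|P_1\|\le1+\sqrt{5/w}$. Also $\|P_2\|=\sqrt2$. Thus $\|N\|\le5\lambda/\sqrt w$.

By Lemma 8, each shift produces at most $C\sqrt{m(1+n/\alpha^4)}=O(\sqrt{nm}/\alpha^2)$ wrong signs in $W_+\cup W_-$. A point of $(S_i\cup S_j)\cap A$ with the wrong preference contributes such a sign for at least $0.4q$ shifts. So there are $O(\sqrt{nm}/\alpha^2)$ such points. Summing over pairs of components and over both halves gives $O(\Psi)$.

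**Case 2: $m>n/\alpha^{4/3}$.** By Lemma 7, the set $S_i\cap T_i$ has at least $wm/2$ points and makes up at least $0.99$ of $T_i$. By item 3, its second moment about $\mu_i$ is at most $C(1+n/m)I$. Theorem 4 therefore gives estimates $\hat\mu_i$ with

$$\|\hat\mu_i-\mu_i\|\le\tau:=C\sqrt{1+n/m}\le\alpha/20.$$

The last inequality holds because $\tau=O(\alpha^{2/3})$.

Put $v=\hat\mu_i-\hat\mu_j-\delta$, so that $\|v\|\le2\tau$. For $x=\mu_i+g$ with $\|\Pi g\|\le\alpha/20$,

$$\big\langle x-\tfrac12(\hat\mu_i+\hat\mu_j),\ \hat\mu_i-\hat\mu_j\big\rangle\ge\frac{\alpha^2}3+\langle g,v\rangle.$$

So $x$ can be as close to $\hat\mu_j$ as to $\hat\mu_i$ only if the component of $g$ along $v$ has magnitude at least $t:=\alpha^2/(6\tau)\ge3\alpha$. If $p\ge1$ sample points have this property, then item 3 gives

$$t\sqrt p\le C_0\big(\sqrt n+\sqrt p\log(2m/p)\big).$$

It follows that

$$p\le\frac{4C_0^2n}{t^2}+2me^{-t/(2C_0)}\le\frac{Cn(1+n/m)}{\alpha^4}+2me^{-c\alpha}.$$

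Summing over ordered pairs of components proves the bound on mistakes. A new point is independent of $v$, so the logconcave tail bound shows that it is misclassified with probability at most $Ce^{-c\alpha}$. □

## 5 The Lower Bound

In this section $C$ denotes absolute constants. Fix a small absolute constant $c_1>0$, and put

$$\rho=\alpha/2,\qquad r=\lfloor c_1\epsilon^2n/\alpha^4\rfloor.$$

We take the constant $c$ of Theorem 2 to be much smaller than $c_1$. Then $r\ge1$, and $n$ and $\epsilon m$ exceed any required constant. Labels are $\pm1$. The true mean will be uniform on the sphere of radius $\rho$, and averaging then yields a fixed mean.

### 5.1 Two Explanations

**Lemma 9.** *An adversary can force $r/2$ mistakes with probability at least $1/5$.*

*Proof.* Write the points as $x_a=z_av_a$, where $z_a$ is the label and $v_a\sim N(\mu,I)$. Put $h=r^{-1/2}\sum_{a\le r}v_a$, and let $\mu'$ be the reflection of $\mu$ in the hyperplane $h^\perp$.

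Relative to the product of the uniform and standard Gaussian measures, $(\mu,v_1,\dots,v_r)$ has density proportional to $e^{\sqrt r\langle\mu,h\rangle}$. The map $(\mu,v)\mapsto(\mu',-v)$ preserves both the product measure and this density. So $x_1,\dots,x_r$ also form a correctly distributed sample for $\mu'$, with every label reversed.

With probability $0.99$ we have $\|h\|\ge\sqrt n/2$ and $|\langle\mu,h\rangle|\le4\sqrt r\rho^2$, and hence $\|\mu-\mu'\|\le\epsilon$. On this event some distribution $\mathcal Q$ dominates both $(1-\epsilon)N(\mu,I)$ and $(1-\epsilon)N(\mu',I)$. Under either mean, the adversary leaves the first $r$ points alone. It replaces the other marked points so that the $v_b$ with $b>r$ are independent with law $\mathcal Q$. We may thus take the data, and the output, to be identical under the two means.

Orient the output so that it agrees with $z_b$ for at least half of the $b>r$. Under one of the two means it is wrong on at least $r/2$ of the first $r$ points. With probability $0.99$ at most $m/5$ points are marked, and then the opposite orientation makes at least $(m-r)/2-m/5\ge r/2$ mistakes. □

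### 5.2 Many Explanations

We now build one data set with $J$ explanations, which we call *worlds*. For most pairs of worlds there is a block of $r$ points that is clean in both, has opposite labels in the two, and is noise in all the others. A typical world then suffers about $Jr$ mistakes.

Two constraints limit $J$. The blocks must fit within the noise budget, and the inner products that the worlds demand must be realizable by actual vectors. These give the two conditions on $J$ below, and the first two ranges of $\Psi$.

**Lemma 10.** *Suppose that $m\le c_1n$, and that the integer $J\ge2$ satisfies*

$$J^2r\le\epsilon m/4\qquad\text{and}\qquad J\epsilon m\le c_1n.$$

*Then an adversary can force $(J-1)r/4$ mistakes with probability at least $1/5$.*

*Proof.* Fix $\mu$ with $\|\mu\|=\rho$, and put $q=m-J(J-1)r$. For $y\in\mathbb R^n$, let

$$a(y)=\sqrt{2r/n}\,\langle\mu,y\rangle,$$

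and let $p(y)$ be the total variation distance between $N(a(y),1)$ and $N(-a(y),1)$. Thus $p=\Pr(|N(0,1)|\le|a|)$. We can write

$$N(\pm a,1)=(1-p)\,\psi^0+p\,\psi^\pm, \tag{3}$$

where $\psi^0$ is the normalized minimum of the two densities.

*Step 1: the bulk.* Let $\mathcal Q$ have density proportional to that of $N(\mu,I)$ divided by $1-p(y)$. Draw $y_1,\dots,y_q$ independently from $\mathcal Q$. Given these, draw independent flags $o_{ib}\in\{0,1\}$ with means $p(y_b)$, for $i\le J$ and $b\le q$. The points in $O_i=\{b:o_{ib}=1\}$ will be noise in world $i$.

We record some estimates. Under $N(\mu,I)$, the variable $a$ is Gaussian with mean $\kappa:=\rho^2\sqrt{2r/n}\le\sqrt{c_1}\,\epsilon$ and standard deviation $\kappa/\rho\le\kappa$. Jensen's inequality gives $1-p\ge e^{-|a|-a^2/2}$. Hence $\mathcal Q$ is well defined, and

$$E_{\mathcal Q}\big[|a|^s(1+|a|)^4\big]\le C\kappa^s\qquad(s=1,2). \tag{4}$$

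Moreover, $p\le|a|$ and $|a|/p\le C(1+|a|)$.

Let $Y$ have rows $y_b$, and put $\Gamma=YY^T$. The components of the $y_b$ orthogonal to $\mu$ are standard Gaussian, and $q\le c_1n$. So $\Gamma\succeq(n/2)I$ with probability $0.99$ [21, Theorem 4.6.1].

*Step 2: the block vectors.* For each pair $e=\{i,j\}$ with $i<j$, draw independently $\zeta_e\sim N(0,\Gamma-\frac n2I)$. For each $b$, also draw independent variables $t^0_{eb},t^+_{eb},t^-_{eb}$ from the three distributions in (3), with $a=a(y_b)$. Define the components of two vectors $h_{ij},h_{ji}$ in the row space of $Y$ by

$$
\begin{aligned}
\langle h_{ij},y_b\rangle&=\zeta_{eb}+\sqrt{n/2}\,\big[(1-o_{jb})t^0_{eb}+o_{jb}t^+_{eb}\big],\\
\langle h_{ji},y_b\rangle&=\zeta_{eb}+\sqrt{n/2}\,\big[(1-o_{ib})t^0_{eb}+o_{ib}t^-_{eb}\big].
\end{aligned} \tag{5}
$$

Note that $h_{ij}$, which will belong to world $i$, uses the flags of world $j$.

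Given everything so far, let the components of $h_{ij}$ and $h_{ji}$ orthogonal to the row space be distributed like those of $N(\sqrt r\mu,I)$ and $N(-\sqrt r\mu,I)$, respectively. Couple these two components so as to maximize the probability that $\|h_{ij}\|=\|h_{ji}\|$, independently for different pairs. Call the pair *matched* if the norms are equal. If $\Gamma\not\succeq(n/2)I$, simply draw all the block vectors independently from these two Gaussians.

**Claim 11.** *Fix $i$ and condition on $O_i$. The vectors $y_b$ for $b\notin O_i$ and $h_{ij}$ for $j\ne i$ are independent. The former have law $N(\mu,I)$. The latter have law $N(\sqrt r\mu,I)$ if $i<j$, and $N(-\sqrt r\mu,I)$ if $i>j$.*

**Claim 12.** *Given $\Gamma\succeq(n/2)I$, with probability $0.99$ at least $9/10$ of the pairs are matched.*

*Step 3: gluing the worlds.* Introduce a symbol $[ij]$ for each $h_{ij}$, and identify $[ij]$ with $[ji]$ when the pair is matched. Let $\mathcal E$ be the resulting set of symbols. For $e=\{i,j\}$ with $i<j$, put

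$$\Xi_{eb}=\begin{cases}t^+_{eb}&\text{if }o_{jb}>o_{ib},\\ t^-_{eb}&\text{if }o_{jb}<o_{ib},\\ t^0_{eb}&\text{otherwise.}\end{cases}$$

Define a symmetric matrix $K$, indexed by $\{1,\dots,q\}\cup\mathcal E$, by

$$K_{bb'}=\Gamma_{bb'},\qquad K_{[ij],b}=\zeta_{\{i,j\}b}+\sqrt{n/2}\;\Xi_{\{i,j\}b},\qquad K_{[ij],[il]}=\langle h_{ij},h_{il}\rangle,$$

with all other entries zero. This is consistent, because two distinct symbols share at most one world and matched vectors have equal norms. By (5), for every $i$ the Gram matrix of the vectors in Claim 11 is a principal submatrix of $K$.

**Claim 13.** *The probability that $\Gamma\succeq(n/2)I$ but $K\not\succeq0$ is at most $0.01$.*

The order of $K$ is at most $n$. So when $K\succeq0$, it is the Gram matrix of vectors $\tilde y_b,\tilde h_{[ij]}\in\mathbb R^n$. Apply one independent, uniformly random orthogonal map to all of them. For each $i$ there is then an orthogonal map $U_i$ that carries the vectors of Claim 11 to their counterparts. Because of the final random map, $U_i$ can be taken uniform and independent of Steps 1 and 2. The mean in world $i$ is $U_i\mu$.

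*Step 4: the data set.* Expand each $\tilde h_{[ij]}$ into the $r$ vectors $\tilde h_{[ij]}/\sqrt r+g_s-\bar g$, where $g_1,\dots,g_r$ are new standard Gaussians with average $\bar g$. In world $i$ these are independent samples from $N(U_i\mu,I)$ if $i<j$, and from $N(-U_i\mu,I)$ if $i>j$. Multiply each of them, and each $\tilde y_b$, by an independent random sign $z$. Add copies of the origin until there are $m$ points, and shuffle.

The *clean part* of world $i$ consists of the bulk points outside $O_i$ and the blocks $[ij]$ for $j\ne i$. A bulk point has label $z$. A point of block $[ij]$ has label $z$ if $i<j$, and $-z$ otherwise. If the construction fails at $\Gamma$ or at $K$, give each world its own data set, using an independent uniform $U_i$ and putting its noise points at the origin. In all cases, Claim 11 shows that given $O_i$ and $U_i\mu$, the clean part is an exact labeled sample from the mixture.

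World $i$ has

$$\nu_i=|O_i|+(J-1)^2r$$

other points, at uniformly random positions. By (4), $E|O_i|\le C\kappa m$. So $\nu_i\le\epsilon m/2$ with probability $0.99$.

We check that an adversary can produce world $i$. Draw the number of marks independently from $\mathrm{Bin}(m,\epsilon)$. It is at least $\epsilon m/2$ with probability $0.99$. If it is at least $\nu_i$, mark the noise positions and the required number of further random positions, and let the originals at the noise positions be new samples from the mixture. Otherwise use a new uncorrupted sample with randomly placed marks. In both cases the originals and the marks have the law prescribed by the model. The adversary samples its replacements from their conditional law given the mean, the labeled originals and the marks.

*Step 5: counting mistakes.* Run the algorithm on the common data set, and orient its output so that it agrees with $z$ on at least half of the bulk. Each point of a matched block is wrong in exactly one of its two worlds. By Claim 12, the average world has at least $0.45(J-1)r$ wrong points among the $(J-1)r$ points of its blocks. Hence at least $4/15$ of the worlds have at least $(J-1)r/4$. If $\nu_i\le\epsilon m/2$, the opposite orientation makes at least $q/2-|O_i|\ge(J-1)r/4$ mistakes in world $i$.

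Choose the world uniformly at random. We have excluded five events, each of probability at most $0.01$, and $4/15-0.05>1/5$. □

*Proof of Claim 11.* By the choice of $\mathcal Q$, a point $y_b$ conditioned on $o_{ib}=0$ has law $N(\mu,I)$, independently for different $b$. Now condition on $Y$ as well as $O_i$. The flags $o_{jb}$ with $j\ne i$ remain independent with means $p(y_b)$, and different vectors $h_{ij}$ use different flags. By (3), the brackets in (5) that define the $h_{ij}$ are independent with laws $N(\pm a(y_b),1)$. So the vectors $Yh_{ij}$ are independent with laws $N(\pm\sqrt r\,Y\mu,\Gamma)$. The orthogonal components are independent of these and of each other, and have the required laws. The resulting joint law of the $h_{ij}$ does not depend on $Y$. □

*Proof of Claim 12.* Condition on $Y$. The squared norms of the row space components of $h_{ij}$ and $h_{ji}$ have the same noncentral chi-square law. Its variance is at most $2q+4r\rho^2\le6c_1n$. So their difference $\Delta$ satisfies $E|\Delta|\le C\sqrt{c_1n}$.

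The squared norms of the two orthogonal components also share a law, that of $\chi^2_{n-q-1}$ plus an independent variable. The density of $\chi^2_{n-q-1}$ is unimodal and at most $C/\sqrt n$. Shifting this law by $\Delta$ therefore moves it by at most $C|\Delta|/\sqrt n$ in total variation. Hence a pair is unmatched with probability at most $C\sqrt{c_1}\le10^{-3}$. Markov's inequality gives the claim. □

*Proof of Claim 13.* Let $K_{\mathcal E}$ be the $\mathcal E\times\mathcal E$ block of $K$, and let $K'$ be the block between $\mathcal E$ and the bulk. By the Schur complement criterion, it suffices to show that

$$K_{\mathcal E}\succeq(n/2)I\qquad\text{and}\qquad\|K'\Gamma^{-1/2}\|^2\le n/2.$$

The conditions on $J$ give $J^3r\le c_1n$. Hence $J\le n^{1/3}$, and $(Jr\rho^2)^3=J^3r\cdot r^2\rho^6\le(c_1n)^3$. By Claim 11 and a union bound, with probability $0.999$ we have

$$\|h_{ij}\|^2\ge0.9n\qquad\text{and}\qquad|\langle h_{ij},h_{il}\rangle|\le r\rho^2+C\sqrt{n\log n}$$

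for all distinct $i,j,l$. A row of $K_{\mathcal E}$ has at most $2J$ nonzero entries off the diagonal. Their absolute values sum to at most $2c_1n+Cn^{5/6}\sqrt{\log n}\le0.4n$. Thus $K_{\mathcal E}\succeq(n/2)I$.

Let $\zeta$ be the matrix with rows $\zeta_e$. Each row of $\zeta+\sqrt{n/2}\,\Xi$ occurs at most twice in $K'$, so

$$\|K'\Gamma^{-1/2}\|\le\sqrt2\,\big(\|\zeta\Gamma^{-1/2}\|+\|\Xi\|\big).$$

These matrices have at most $m$ rows and columns. Given $Y$, the rows of $\zeta\Gamma^{-1/2}$ are independent centered Gaussians with a common covariance at most $I$. So its expected norm is at most $C\sqrt m$.

Next condition on $Y$ and the flags, and let $\bar\Xi$ be the conditional mean of $\Xi$. The densities $\psi^0$ and $\psi^\pm$ are proportional to $e^{-t^2/2}e^{-|at|}$ and $e^{-t^2/2}(\pm\sinh at)_+$. Each is a standard Gaussian density times a logconcave function, so each is sub-Gaussian about its mean with an absolute constant. The entries of $\Xi-\bar\Xi$ are independent, and therefore $E\|\Xi-\bar\Xi\|\le C\sqrt m$ [21, Theorem 4.4.5].

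It remains to bound $\bar\Xi$. The distribution $\psi^0$ has mean zero, so by (3) the distribution $\psi^\pm$ has mean $\pm a/p$. Hence $\bar\Xi=\Lambda F$, where $\Lambda$ is the signed incidence matrix of the complete graph on $J$ vertices and

$$F_{ib}=\frac{a(y_b)}{p(y_b)}\big(o_{ib}-p(y_b)\big).$$

We have $\|\Lambda\|^2=J$. The columns $F_b$ are independent and identically distributed. By (4), $EF_bF_b^T\preceq C\kappa I$ and $E\|F_b\|^4\le C(J\kappa+J^2\kappa^2)$. Since $\kappa\le\epsilon$ and $J^2\le\epsilon m$,

$$E\|FF^T-EFF^T\|_{\mathrm{Frob}}^2\le Cm(J\kappa+J^2\kappa^2)\le C(\epsilon m)^2.$$

Thus $E\|F\|^2\le C\epsilon m$, and $E\|\bar\Xi\|^2\le CJ\epsilon m$. By Markov's inequality, outside an event of probability $0.005$,

$$\|K'\Gamma^{-1/2}\|^2\le C(m+J\epsilon m)\le2Cc_1n\le n/2.\qquad\square$$

### 5.3 Proof of the Lower Bound

*Proof of Theorem 2.* If $m>c_1n$, then $\Psi=O(n/\alpha^4)$ and Lemma 9 suffices. Otherwise put

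$$J_*=\min\big\{\sqrt{\epsilon m/(4r)},\ c_1n/(\epsilon m)\big\}.$$

If $J_*\ge2$, apply Lemma 10 with $J=\lfloor J_*\rfloor$. If $J_*<2$, apply Lemma 9. In both cases, with probability at least $1/5$, the number of mistakes is at least

$$\frac{rJ_*}{16}=\Omega\Big(\min\Big\{\frac{\epsilon^{3/2}\sqrt{nm}}{\alpha^2},\ \frac{\epsilon n^2}{m\alpha^4}\Big\}\Big)=\Omega(\epsilon^2\Psi).\qquad\square$$
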